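\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On Column Ordering in Two-Stage Householder Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two-stage Householder orthogonalization extends an orthonormal basis \(V\) with
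\(k\) columns.
Its accuracy is governed by the condition number of a \(k\times k\)
kernel~\(T\).
He and Shao recommend building \(T\) from a QR factorization of the top square
block of \(V\), and they prove \(\kappa_2(T)=O(k)\).
We determine how the order of the columns in this factorization affects \(T\).
In exact arithmetic, the worst case of \(\kappa_2(T)\) is \(\Theta(k)\) without
pivoting and \(\Theta(\sqrt k)\) with Businger--Golub pivoting.
A uniformly random order, which costs only a shuffle, gives \(O(\log k)\) with
high probability for each fixed input, and this bound survives sufficiently
small rounding errors.
The logarithm cannot be removed by ordering: the worst case under the best
order is \((1/\pi+o(1))\ln k\).
It can be removed, in exact arithmetic and with high probability, by a random
rotation together with a polar decomposition of a trailing block whose order is
any fixed fraction of \(k\).
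\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that \(V\in\C^{n\times k}\) satisfies \(V^*V=I\), where \(n\geq2k\),
and let \(Z\) consist of its first \(k\) rows.
To orthogonalize a new block \(A\) against \(V\), He and Shao~\cite{HS2026}
pick a unitary \(P\in\C^{k\times k}\) and form
\begin{equation}
\label{eq:H}
W=\begin{bmatrix}P\\0\end{bmatrix}-V,\qquad
T=I-Z^*P,\qquad
H=I-WT^{-1}W^*.
\end{equation}
The matrix \(H\) is unitary, and its first \(k\) columns span the range of
\(V\).
If \(\underline Q\) is the orthonormal factor in a QR factorization of the last
\(n-k\) rows of \(H^*A\), the new basis vectors are the columns of
\(Q=H[0,\underline Q^*]^*\).

The error bounds for this method are independent of \(\kappa_2([V,A])\), but
they grow with \(\norm{T^{-1}}_2\).
The choice recommended in~\cite{HS2026} is \(P=-U\), where \(Z=UR\) is a QR
factorization with \(r_{jj}\geq0\).
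It gives \(T=I+R^*\) and \(\norm{T^{-1}}_2<\sqrt2\,k\).
A polar decomposition of \(Z\) gives \(\norm{T^{-1}}_2\leq1\), at a higher
price.

The QR factorization has a free parameter that this comparison leaves out,
namely the order of the columns of \(Z\).
The order can matter a great deal.
Let \(J\) be the matrix with ones on the superdiagonal and zeros elsewhere, and
consider
\begin{equation}
\label{eq:shift}
Z=\epsilon I-(1-\epsilon)J,\qquad 0<\epsilon<1.
\end{equation}
In the given order \(R=Z\), and the limit of \(\norm{T^{-1}}_2\) as
\(\epsilon\to0\) is about \(2k/\pi\).
If the first column is moved to the end, then \(R\to\diag(1,\dotsc,1,0)\) and
the limit is \(1\).
How well conditioned can reordering make \(T\) in general, and how should the
order be chosen?

Table~\ref{tab:summary} contains our answer.
Standard column pivoting lowers the worst case from \(k\) to \(\sqrt k\) and no
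further.
A random shuffle, which does not look at the data, lowers it to \(\log k\).
This is optimal up to a constant factor among all ordering rules, and we find
the asymptotic constant for the best rule.
We also show how large a polar decomposition must be added to a randomized QR
factorization to obtain a bound independent of \(k\).
All results concern a single application of the two-stage method.

\begin{table}[!tb]
\centering
\caption{Bounds on the supremum of \(\norm{T^{-1}}_2\) over all \(V\), in exact
arithmetic. The numbers \(\theta_k\sim2k/\pi\) and \(h_k\sim\ln k\) are defined
in~\eqref{eq:theta}.}
\label{tab:summary}
\begin{tabular}{lccc}
\hline
Order & Lower bound & Upper bound & Theorem\\
\hline
Natural & \(\theta_k\) & \(\theta_k\) & \ref{thm:natural}\\
Businger--Golub & \(\sqrt k/9\) & \(2\sqrt{2k}+3\) & \ref{thm:pivot}\\
Random (expected value) & \(h_k/(2\pi)\) & \(\e h_k+1\) &
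\ref{thm:random}, \ref{thm:best}\\
Best & \(h_k/(2\pi)\) & \((1+o(1))h_k/(2\pi)\) & \ref{thm:best}\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:existing} reviews earlier work, and
Section~\ref{sec:algorithm} states the algorithm.
The bounds in Table~\ref{tab:summary} are the subject of
Section~\ref{sec:conditioning}.
Section~\ref{sec:rounding} treats the random order in finite precision, and
Section~\ref{sec:polar} adds the partial polar decomposition.
Two longer arguments are given in the appendix.

From now on \(\norm{\cdot}\) is the \(2\)-norm, and \(\preceq\) is the
semidefinite order.
A \emph{contraction} is a matrix of norm at most one.
Since \(n\geq2k\), the possible blocks \(Z\) are exactly the \(k\times k\)
contractions.
We write \(\ones\) for the vector of ones and put
\begin{equation}
\label{eq:theta}
h_p=\sum_{i=1}^p\frac1i,\qquad
\theta_p=\Bigl(2\sin\frac{\pi}{4p+2}\Bigr)^{-1}\leq\frac{2p+1}{3}\leq p
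\qquad(p\geq1),
\end{equation}
with \(h_0=0\).
It is classical that \(\theta_p\) is the norm of the \(p\times p\) upper
triangular matrix of ones.

\section{Existing approaches}
\label{sec:existing}

\subsection{Choices of \(P\)}
Transformations of the form~\eqref{eq:H} go back to Br{\o}nlund and
Johnsen~\cite{BJ1974}, Kaufman~\cite{Kaufman1987}, and Schreiber and
Parlett~\cite{SP1988}.
The polar choice appears in~\cite{BJ1974,SP1988}, and the QR choice is
essentially that of~\cite{Kaufman1987}.
He and Shao~\cite[Section~3.2]{HS2026} derive their bound \(\sqrt2\,k\) from an
entrywise estimate of Bischof and Sun~\cite{BS1994}.
We know of no earlier sublinear bound for the QR choice, with or without
pivoting.

One can also take \(P\) to be a diagonal sign matrix, as in the modified LU
factorization of Ballard et al.~\cite{BDGJKN2015}.
An example in~\cite{HS2026} shows that this can give a very ill-conditioned
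kernel.
The related selection of signs for the Cayley transform is studied
in~\cite{Biborski2026,Kahan2006,ODorney2014}.
Signs alone cannot give a sublinear bound, because
\(\norm{(I-J^*P)^{-1}}=\theta_k\) for every diagonal unitary \(P\).

\subsection{Reordering and randomization}
The closest question that we know of is treated by Oswald and
Zhou~\cite{OZ2017}.
Following a suggestion of Kashin, they use the solution of the Kadison--Singer
problem~\cite{MSS2015} to reorder a Hermitian matrix so that its triangular
part has norm at most a constant times that of the matrix.
We borrow their idea of listing the classes of a paving consecutively.
Our object is the resolvent of a triangular \emph{factor}, and for it no
permutation gives a constant bound in general.

Kyng and Sachdeva~\cite{KS2016} analyze approximate Gaussian elimination of
Laplacians in random order with a matrix martingale whose variance is a
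harmonic sum.
Our treatment of the random order uses the same mechanism.
The work lies in expressing \(\norm{T^{-1}}\) through a sum to which that
mechanism applies.
The random rotation in Section~\ref{sec:polar} is taken from the randomized URV
factorization of Demmel, Dumitriu, and Holtz~\cite{DDH2007}.

\section{Two-stage Householder-QR with column ordering}
\label{sec:algorithm}

\subsection{The kernel}
Let \(\Omega\) be unitary and let \(Z\Omega=UR\) with \(U\) unitary.
Setting \(P=-U\Omega^*\) in~\eqref{eq:H} gives
\begin{equation}
\label{eq:T}
T=\Omega(I+R^*)\Omega^*.
\end{equation}
This leads to Algorithm~\ref{alg:main}, which for \(\Omega=I\) is the method
recommended in~\cite{HS2026}.
The columns of \(V\) are never moved.
When \(\Omega\) is a permutation, a solve with \(T\) is still one triangular
solve.

\begin{algorithm}[!tb]
\caption{Two-stage Householder-QR with column ordering.}
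\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE An orthonormal basis \(V\in\C^{n\times k}\) with top block \(Z\), and
a block \(A\).
\ENSURE An orthonormal basis \([V,Q]\) whose range contains that of \(A\).
\STATE Select \(\Omega\) and compute \(Z\Omega=UR\) by Householder-QR, with
\(r_{jj}\geq0\).
\STATE Put \(P=-U\Omega^*\), and represent \(H\) by~\eqref{eq:H}
and~\eqref{eq:T}.
\STATE Compute the orthonormal QR factor \(\underline Q\) of the last \(n-k\)
rows of \(H^*A\).
\STATE Return \(Q=H[0,\underline Q^*]^*\).
\end{algorithmic}
\end{algorithm}

We allow \(Z\) to be singular.
The only property of Householder-QR needed in that case is that its \(j\)th
transformation is determined by the first \(j\) columns of \(Z\Omega\).

\subsection{Choices of \(\Omega\)}
Until Section~\ref{sec:polar}, \(\Omega\) is a permutation.
The \emph{natural order} is \(\Omega=I\).
The \emph{Businger--Golub order}~\cite{BG1965} pivots at each step on a longest
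column of the trailing matrix, so that
\begin{equation}
\label{eq:BG}
r_{ii}^2\geq\sum_{l=i}^j\abs{r_{lj}}^2\qquad(i\leq j).
\end{equation}
The \emph{random order} is uniformly distributed and independent of \(Z\).
The \emph{best order} minimizes the quantity under study over all \(k!\)
permutations.

\subsection{Two measures of error amplification}
For a square matrix \(R\) with \(I+R\) nonsingular, let \(G=(I+R)^{-1}\) and
\begin{equation}
\label{eq:N}
N(R)=G+G^*-I=G^*(I-R^*R)G.
\end{equation}
Thus \(R\) is a contraction if and only if \(N(R)\succeq0\).
Define
\[
\mu(R)=\norm{G},\qquad \nu(R)=\lambda_{\max}(N(R))\leq2\mu(R)-1.
\]
In Algorithm~\ref{alg:main} we have \(\norm{T^{-1}}=\mu(R)\) and
\(1\leq\norm T\leq2\), so \(\mu(R)\leq\kappa_2(T)\leq2\mu(R)\).

The upper bounds on the error in~\cite{HS2026} involve \(\mu\).
We prove our lower bounds for \(\nu\) as well, because \(\nu\) is an
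amplification that really occurs.

\begin{lemma}
\label{lem:attained}
Let \(Z\) be a contraction, fix \(Z\Omega=UR\) as in
Algorithm~\ref{alg:main}, and let \(\delta>0\).
There are a matrix \(V\) with top block \(Z\) and \(\norm{V^*V-I}=\delta\), and
a single column \(A\), for which the algorithm in exact arithmetic returns
\(Q\) with \(Q^*Q-1\geq\nu(R)\delta\).
\end{lemma}

\begin{proof}
Choose the lower block \(V_2\) of \(V\) with \(V_2^*V_2=(1+\delta)I-Z^*Z\).
Then \(W^*W-T-T^*=\delta I\), and expanding as in~\cite[Theorem~1]{HS2026}
gives \(H^*H=I+\delta WT^{-*}T^{-1}W^*\).
In particular \(H\) is nonsingular.
For a unit vector \(z\), the input \(A=H^{-*}[0,z^*]^*\) yields
\(Q^*Q-1=\delta\norm{T^{-1}V_2^*z}^2\).
The maximum over \(z\) is at least \(\delta\nu(R)\), since
\(T^{-1}V_2^*V_2T^{-*}\succeq\Omega N(R)\Omega^*\).
\end{proof}

\section{Conditioning analysis}
\label{sec:conditioning}

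In this section the arithmetic is exact, and \(Z\) is a \(k\times k\)
contraction.

\subsection{Natural order and Businger--Golub order}
Norms of inverses of diagonal blocks usually multiply when a block triangular
matrix is inverted.
For \(I+R\) with a contraction \(R\), they only add.

\begin{lemma}
\label{lem:block}
Let \(R\) be a block upper triangular contraction with square diagonal blocks
\(R_1,\dotsc,R_p\), and let \(I+R\) be nonsingular.
Then the diagonal blocks of \(N(R)\) are the \(N(R_i)\), and the blocks
\(G_{ij}\) of \((I+R)^{-1}\) satisfy
\[
\norm{G_{ij}}\leq\sqrt{\nu(R_i)\nu(R_j)}\quad(i<j),
\qquad\text{while}\qquad
\nu(R)\leq\sum_{i=1}^p\nu(R_i).
\]
If \(\mu(R_i)\leq a\) and \(\nu(R_i)\leq a\) for all \(i\), then
\(\mu(R)\leq\theta_pa\).
\end{lemma}

\begin{proof}
The matrix \(G\) is block upper triangular with \(G_{ii}=(I+R_i)^{-1}\).
Hence \(N(R)_{ii}=N(R_i)\), and \(N(R)_{ij}=G_{ij}\) for \(i<j\).
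Write \(N(R)=X^*X\) with \(X=[X_1,\dotsc,X_p]\).
Then \(\norm{X_i}^2=\nu(R_i)\), \(G_{ij}=X_i^*X_j\) for \(i<j\), and
\(\nu(R)=\norm{\sum_iX_iX_i^*}\).
This gives both inequalities.
Finally, \(\norm G\) is at most the norm of the \(p\times p\) matrix with
entries \(\norm{G_{ij}}\), which is at most \(\theta_pa\).
\end{proof}

The first consequence is the sharp form of the bound in~\cite{HS2026}.

\begin{theorem}
\label{thm:natural}
In the natural order, \(\sup_Z\mu(R)=\theta_k\) and \(\sup_Z\nu(R)=k\).
\end{theorem}

\begin{proof}
For the upper bounds, use Lemma~\ref{lem:block} with \(1\times1\) blocks and
\(a=1\).
For~\eqref{eq:shift}, as \(\epsilon\to0\), the matrix \(G\) tends to the upper
triangular matrix of ones and \(N(R)\) tends to \(\ones\ones^*\).
\end{proof}

\begin{theorem}
\label{thm:pivot}
In the Businger--Golub order, \(\mu(R)\leq2\sqrt{2k}+3\).
For every \(k\) there is a real nonsingular \(Z\), on which no ties occur, with
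\(\nu(R)\geq2\sqrt k/9\) and hence \(\mu(R)\geq\sqrt k/9\).
\end{theorem}

\begin{proof}
By~\eqref{eq:BG} the diagonal of \(R\) is nonincreasing.
Let \(S\) be the strictly upper triangular part of the diagonal block with
indices \(i,\dotsc,j\).
Again by~\eqref{eq:BG},
\[
\norm S_{\fro}^2\leq\sum_{l=i+1}^j(r_{ii}^2-r_{ll}^2)
\leq(j-i)(r_{ii}^2-r_{jj}^2).
\]
Going from left to right, cut \(\{1,\dotsc,k\}\) into maximal intervals on
which the right-hand side is at most \(1/2\).
Let \(R_1,\dotsc,R_p\) be the resulting diagonal blocks.
In each of them \(\norm{(S+S^*)/2}\leq\norm S_{\fro}/\sqrt2\leq1/2\), so the
Hermitian part of \(I+R_s\) is at least \(I/2\).
Thus \(\mu(R_s)\leq2\) and \(\nu(R_s)\leq3\).

By maximality, every interval except the last satisfies
\((j-i+1)(r_{ii}^2-r_{j+1,j+1}^2)>1/2\).
The first factors sum to at most \(k\), and the second factors sum to at most
\(1\).
The Cauchy--Schwarz inequality gives \((p-1)/\sqrt2\leq\sqrt k\).
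By Lemma~\ref{lem:block}, \(\mu(R)\leq3\theta_p\leq2p+1\leq2\sqrt{2k}+3\).
The example is constructed in Appendix~\ref{sec:example}.
\end{proof}

\subsection{Random order}
The number \(\nu\) sees only the Hermitian part of \(G\).
The next lemma shows that it nevertheless determines \(\mu\) exactly, provided
that \(R\) is first scaled down.

\begin{lemma}
\label{lem:scale}
Let \(\lambda>0\) and \(\rho=\lambda/(\lambda+1)\).
If \(R\) is any square matrix with \(I+R\) and \(I+\rho R\) nonsingular, then
\(\mu(R)\leq\lambda\) if and only if \(\nu(\rho R)\leq\lambda\).
\end{lemma}

\begin{proof}
Expanding and using \((\lambda+1)\rho^2=\lambda\rho\), we find
\[
\lambda(I+\rho R)^*(I+\rho R)-(I-\rho^2R^*R)
=\frac{\lambda^2(I+R)^*(I+R)-I}{\lambda+1}.
\]
By~\eqref{eq:N}, the left side is positive semidefinite exactly when
\(\nu(\rho R)\leq\lambda\).
The right side is positive semidefinite exactly when \(\mu(R)\leq\lambda\).
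\end{proof}

We now write \(\nu(\rho R)\) as the norm of a sum with one term for each step
of the factorization.
Fix \(0<\rho\leq1\) and put
\begin{equation}
\label{eq:Xi}
D=(I-\rho^2Z^*Z)^{1/2},\qquad
\Xi=[\xi_1,\dotsc,\xi_k]=D\Omega(I+\rho R)^{-1}.
\end{equation}
Then \(\Xi^*\Xi=N(\rho R)\).
By Lemma~\ref{lem:block}, a diagonal block \(R'\) of \(R\) on an interval
\(\mathcal I\) of indices satisfies
\begin{equation}
\label{eq:sum}
\nu(\rho R')=\Bigl\lVert\sum_{j\in\mathcal I}\xi_j\xi_j^*\Bigr\rVert.
\end{equation}

Before step \(j\), the first \(j-1\) columns of \(\Omega\) have been chosen.
Complete them to a unitary matrix \(\Omega_j\) that does not depend on later
choices; when \(\Omega\) is a permutation, take \(\Omega_j\) to be one too.
At this point
\begin{equation}
\label{eq:partial}
Z\Omega_j=U_jF_j,\qquad
F_j=\begin{bmatrix}R_{11}&R_{12}\\0&Z_j\end{bmatrix},
\end{equation}
where \(U_j\) is unitary and the trailing matrix \(Z_j\) is a contraction of
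order \(k-j+1\).
Column \(j\) of \(\Omega\) is \(\Omega_j[0,g_j^*]^*\) for a unit vector
\(g_j\), and \(r_{jj}=\norm{Z_jg_j}\).
For a permutation, \(g_j\) is the coordinate vector that marks the pivot.
The matrix
\begin{equation}
\label{eq:Dj}
D_j=D\Omega_j\begin{bmatrix}-\rho(I+\rho R_{11})^{-1}R_{12}\\I\end{bmatrix}
\end{equation}
is known before \(g_j\) is chosen.

\begin{lemma}
\label{lem:step}
We have
\[
D_j^*D_j=I-\rho^2Z_j^*Z_j,\qquad
\xi_j=\frac{D_jg_j}{1+\rho r_{jj}},\qquad
\norm{\xi_j}^2=\frac{1-\rho r_{jj}}{1+\rho r_{jj}}.
\]
\end{lemma}

\begin{proof}
Given \(y\), let \(x=-\rho(I+\rho R_{11})^{-1}R_{12}y\) and
\(v=[x^*,y^*]^*\).
The upper part of \(\rho F_jv\) equals \(-x\), so
\begin{equation}
\label{eq:cancel}
\norm v^2-\rho^2\norm{F_jv}^2=\norm y^2-\rho^2\norm{Z_jy}^2.
\end{equation}
The left side is \(\norm{D\Omega_jv}^2=\norm{D_jy}^2\), which proves the first
identity.
Now take \(y=g_j\).
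The part of column \(j\) of \(R\) above the diagonal is \(R_{12}g_j\).
Hence column \(j\) of \((I+\rho R)^{-1}\) is \([x^*,1,0]^*/(1+\rho r_{jj})\).
Since \(\Omega[x^*,1,0]^*=\Omega_jv\), the second identity follows.
The third follows from the first two.
\end{proof}

The first identity is a form of the correspondence between Schur complements
and Householder updates in~\cite[Lemma~6.2]{BDGJKN2015}.
We combine it with a known matrix Chernoff bound~\cite{AW2002,Tropp2011}, whose
short proof we include.
Here \(\E_{j-1}\) denotes expectation conditional on the first \(j-1\) steps.

\begin{lemma}
\label{lem:chernoff}
Let \(x_1,\dotsc,x_k\in\C^k\) be adapted random vectors with
\(\norm{x_j}^2\leq b\) and \(\E_{j-1}x_jx_j^*\preceq a_jI\).
Assume that \(a_j\) is known before step \(j\) and that \(\sum_ja_j\leq a\),
where \(a\) and \(b>0\) are constants.
Then for \(\tau>0\),
\[
\Pr\Bigl\{\Bigl\lVert\sum_jx_jx_j^*\Bigr\rVert>\lambda\Bigr\}
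\leq k\exp\frac{(\e^\tau-1)a-\tau\lambda}{b}.
\]
\end{lemma}

\begin{proof}
Rescale so that \(b=1\), and let \(S_j=\sum_{i\leq j}x_ix_i^*\).
Convexity gives \(\exp(\tau x_jx_j^*)\preceq I+(\e^\tau-1)x_jx_j^*\).
By the Golden--Thompson inequality,
\[
\E_{j-1}\tr\exp(\tau S_j)\leq\exp\bigl((\e^\tau-1)a_j\bigr)\tr\exp(\tau S_{j-1}).
\]
So \(\exp(-(\e^\tau-1)\sum_{i\leq j}a_i)\tr\exp(\tau S_j)\) is a
supermartingale starting at \(k\).
Markov's inequality finishes the proof.
\end{proof}

\begin{theorem}
\label{thm:random}
For every fixed \(Z\) and every \(t\geq0\), the random order satisfies
\[
\Pr\{\mu(R)>\e h_k+t\}\leq\e^{-t}.
\]
In particular, \(\E\norm{T^{-1}}\leq\e h_k+1\).
\end{theorem}

\begin{proof}
Let \(\lambda=\e h_k+t\) and \(\rho=\lambda/(\lambda+1)\).
Given the earlier steps, \(g_j\) is uniform on \(k-j+1\) coordinate vectors.
Lemma~\ref{lem:step} shows that \(\norm{\xi_j}\leq1\) and
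\[
\E_{j-1}\xi_j\xi_j^*\preceq\frac{D_jD_j^*}{k-j+1}\preceq\frac{I}{k-j+1}.
\]
Apply Lemma~\ref{lem:chernoff} with \(a=h_k\) and \(b=\tau=1\).
Since \(k\leq\exp(h_k)\), we obtain from~\eqref{eq:sum} that
\(\Pr\{\nu(\rho R)>\lambda\}\leq\exp(\e h_k-\lambda)\).
By Lemma~\ref{lem:scale} this is the stated tail bound.
Integration over \(t\) bounds the expectation.
\end{proof}

For \(k=1000\), the natural order can give \(\norm{T^{-1}}>636\), whereas the
expected value under the random order is below \(22\) for every input.

\subsection{Best order}
For the triangular part of a Hermitian matrix, a suitable permutation removes
all dependence on the dimension~\cite{OZ2017}.
For our kernel, an orthogonal projector of rank \(k-1\) prevents this.

\begin{lemma}
\label{lem:lower}
Let \(Z=I-vv^*\) with \(\norm v=1\), and let \(Z\Omega=UR\) with \(\Omega\) and
\(U\) unitary and \(I+R\) nonsingular.
Suppose that the first \(m\) columns of \(R\) are in upper triangular form with
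\(r_{jj}\geq0\).
If \(w=\Omega^*v\) has \(w_k\neq0\), then
\[
\nu(R)\geq s,\qquad\mu(R)\geq\frac{2s}{\pi},\qquad\text{where}\quad
s=\frac14\sum_{j=1}^m\frac{\abs{w_j}^2}{\abs{w_j}^2+\dots+\abs{w_k}^2}.
\]
\end{lemma}

\begin{proof}
The leading minor of order \(j\) of \(R^*R=I-ww^*\) is
\(\sum_{i>j}\abs{w_i}^2\).
Therefore \(1-r_{jj}^2=\abs{w_j}^2/\sum_{i\geq j}\abs{w_i}^2\) for \(j\leq m\).
By~\eqref{eq:N}, \(N(R)=yy^*\) with \(y=G^*w\), and
\[
\abs{y_j}^2=\frac{1-r_{jj}}{1+r_{jj}}\geq\frac{1-r_{jj}^2}{4}\qquad(j\leq m).
\]
Hence \(\nu(R)\geq L\geq s\), where \(L=\sum_{j\leq m}\abs{y_j}^2\).

For \(i<j\leq m\) the \((i,j)\) entry of \(G\) is \(y_i\bar y_j\), and for
\(j\leq m\) the \((j,j)\) entry is \(1/(1+r_{jj})\geq\abs{y_j}^2\).
A diagonal unitary similarity makes all these entries nonnegative.
Thus \(\mu(R)\) is at least the norm of the upper triangular matrix with
entries \(\abs{y_i}\abs{y_j}\), \(i\leq j\leq m\).
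Cut \([0,L]\) into consecutive intervals \(\mathcal I_j\) of lengths
\(\abs{y_j}^2\).
That matrix has the same norm as the integral operator on \(L^2[0,L]\) whose
kernel is the indicator of \(\bigcup_{i\leq j}\mathcal I_i\times\mathcal I_j\).
This set contains the triangle \(\{(t_1,t_2):0\leq t_1\leq t_2\leq L\}\).
The norm is therefore at least that of the Volterra operator, which is
\(2L/\pi\)~\cite{Halmos1982}.
\end{proof}

For \(v=\ones/\sqrt k\), every permutation gives \(w=v\) and \(s=h_k/4\).
The next theorem says that this example is asymptotically the worst one.

\begin{theorem}
\label{thm:best}
Let \(Z\) range over the \(k\times k\) contractions and \(\Omega\) over the
permutations.
As \(k\to\infty\),
\begin{align*}
\frac{h_k}{2\pi}&\leq\sup_Z\min_\Omega\mu(R)\leq(1+o(1))\frac{h_k}{2\pi},\\
\frac{h_k}{4}&\leq\sup_Z\min_\Omega\nu(R)\leq(1+o(1))\frac{h_k}{4}.
\end{align*}
Moreover, \(\sup_Z\min_\Omega\kappa_2(T)=(1/\pi+o(1))\ln k\).
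\end{theorem}

Appendix~\ref{sec:proof} contains the proof.
The order used there pivots at random among the columns of norm close to one
for as long as such columns exist, and arranges the others by a paving.

\section{Rounding error analysis}
\label{sec:rounding}

If \(Z\) is ill-conditioned, the computed factor \(\hat R\) may be far from
\(R\).
Backward stability does not by itself transfer Theorem~\ref{thm:random} to
\(\hat R\), because the backward error depends on the permutation.
We therefore follow the computation step by step.
The stored top block of \(V\) may have norm slightly above one, so in this
section \(Z\) denotes a fixed contraction close to it.

\begin{assumption}
\label{assump:qr}
The \(j\)th pivot is drawn uniformly from the remaining columns after step
\(j-1\) has been completed.
Finished rows are later changed only by column interchanges, and
\(\hat r_{jj}\geq0\).
There is a constant \(\sigma\leq1\) such that the computed counterparts
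\(\hat F_1,\dotsc,\hat F_{k+1}=\hat R\) of the matrices in~\eqref{eq:partial}
satisfy
\[
(Z+\Delta_j)\Omega_j=U_j\hat F_j,\qquad U_j^*U_j=I,\qquad
\norm{\Delta_j}\leq\sigma.
\]
\end{assumption}

Suppose that \(\norm{V^*V-I}\leq\delta\), and let \(\bm u\) be the unit
roundoff.
Scaling the top block shows that it lies within \(\delta/2\) of a contraction.
Unblocked Householder-QR with random interchanges then satisfies
Assumption~\ref{assump:qr} with \(\sigma=\delta/2+O(k^{5/2}\bm u)\), provided
that this number is small~\cite[Section~19.3]{Higham2002}.
We do not assume that rounding errors are random.

\begin{theorem}
\label{thm:rounding}
Under Assumption~\ref{assump:qr}, let \(\lambda>0\) and
\(\eta=2\sigma\lambda<1\).
Then
\[
\Pr\{\mu(\hat R)>\lambda\}
\leq\exp\Bigl(\e h_k-\frac{1-\eta}{1+\eta}\,\lambda\Bigr).
\]
\end{theorem}

\begin{proof}
Let \(\rho=\lambda/(\lambda+1)\), and keep \(D\) as in~\eqref{eq:Xi}.
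Define \(\Xi\) and \(D_j\) by~\eqref{eq:Xi} and~\eqref{eq:Dj}, using the
computed blocks.
We have \(D^2\succeq(1-\rho^2)I\) and \(\rho^2/(1-\rho^2)\leq\lambda/2\).
So for every \(v\),
\begin{equation}
\label{eq:relative}
\Bigl\lvert\norm v^2-\rho^2\norm{\hat F_jv}^2-\norm{D\Omega_jv}^2\Bigr\rvert
\leq\rho^2(2\sigma+\sigma^2)\norm v^2
\leq\eta\norm{D\Omega_jv}^2.
\end{equation}
Identity~\eqref{eq:cancel} and the formula
\(\xi_j=D_jg_j/(1+\rho\hat r_{jj})\) use only the block structure, so they hold
for the computed blocks.
Together, \eqref{eq:cancel} and~\eqref{eq:relative} give
\((1-\eta)\norm{D_j}^2\leq1\).
The matrix \(D_j\) is still known before \(g_j\) is drawn.
Hence the argument for Theorem~\ref{thm:random} applies to the vectors
\(\sqrt{1-\eta}\,\xi_j\) and yields
\[
\Pr\{(1-\eta)\norm\Xi^2>x\}\leq\exp(\e h_k-x)\qquad(x>0).
\]
Inequality~\eqref{eq:relative} with \(j=k+1\) implies
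\(N(\rho\hat R)\preceq(1+\eta)\Xi^*\Xi\).
Take \(x=\lambda(1-\eta)/(1+\eta)\) and use Lemma~\ref{lem:scale}, which does
not require \(\hat R\) to be a contraction.
\end{proof}

\begin{remark}
If \(12\sigma(\e h_k+t)\leq1\), then \(\mu(\hat R)\leq2(\e h_k+t)\) with
probability at least \(1-\e^{-t}\).
To first order, the error bounds of~\cite[Theorem~3]{HS2026} grow linearly with
\(\norm{T^{-1}}\).
The random order reduces this factor from \(O(k)\) to \(O(\log k)\).
The other dimensional factors in those bounds are unchanged.
\end{remark}

\section{Extension to a partial polar decomposition}
\label{sec:polar}

By Theorem~\ref{thm:best}, a bound independent of \(k\) needs more than a
permutation.
Fix \(1\leq\ell<k\).
Stop the QR factorization of \(Z\Omega\) after \(k-\ell\) steps, compute a
polar decomposition of the trailing matrix, and absorb its unitary factor into
\(U\).
This gives
\begin{equation}
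\label{eq:hybrid}
Z\Omega=UR,\qquad R=\begin{bmatrix}R_{11}&R_{12}\\0&M\end{bmatrix},
\end{equation}
with \(R_{11}\) upper triangular and \(M\succeq0\) of order \(\ell\).
Formula~\eqref{eq:T} and the rest of Algorithm~\ref{alg:main} are unchanged.

We return to exact arithmetic.
Let \(\F=\mathbb R\) and \(\beta=1\), or \(\F=\C\) and \(\beta=2\).

\begin{theorem}
\label{thm:hybrid}
Let \(Z\in\F^{k\times k}\) be a fixed contraction, let \(\Omega\) be Haar
distributed on the orthogonal or unitary group over \(\F\), and let \(R\) be as
in~\eqref{eq:hybrid}.
With probability at least \(1-2\e^{-\ell/6}\),
\[
\mu(R)\leq1+9\beta\lceil\log_2(k/\ell)\rceil.
\]
Conversely, for every distribution of \(\Omega\) on this group that does not
depend on \(Z\), there is a contraction \(Z\in\F^{k\times k}\) with
\(\E\mu(R)\geq(h_k-h_\ell)/(2\pi)\).
\end{theorem}

\begin{proof}
We use three standard facts on Gaussian variables over \(\F\), normalized to
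have unit variance.
For a vector \(\gamma\) of length \(d\), an \(a\times b\) matrix \(\Gamma\),
and \(\tau>0\),
\begin{equation}
\label{eq:gauss}
\E\norm\gamma\geq\sqrt{d-1},\qquad
\E\norm\Gamma\leq\sqrt\beta\,(\sqrt a+\sqrt b),\qquad
\E\e^{\tau\norm\Gamma}\leq\e^{\tau\E\norm\Gamma+\tau^2/2}.
\end{equation}
These follow from the Gaussian Poincar\'e inequality, Gordon's bound (applied
to the real and imaginary parts if \(\beta=2\)), and Gaussian concentration;
see~\cite{BLM2013,DS2001}.

Fix \(0<\rho\leq1\).
First consider a contraction of order \(m\), where \(m'<m\leq2m'\), multiplied
by a Haar matrix \(\Omega\).
Let \(R'\) be the triangular block produced by the first \(m-m'\) steps.
We claim that
\begin{equation}
\label{eq:half}
\Pr\{\nu(\rho R')>9\beta\}\leq\e^{-m'/6}.
\end{equation}
Given the earlier steps, \(g_j\) is uniform on the unit sphere of
\(\F^{m-j+1}\).
Let \(\chi_j\) be distributed as the norm of a Gaussian vector in that space,
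and let \(\gamma_j\) be a Gaussian vector in \(\F^m\).
Take these variables independent of one another and of \(\Omega\).
Since \(\norm{D_j}\leq1\), we may define
\[
\zeta_j=\chi_jD_jg_j+(I-D_jD_j^*)^{1/2}\gamma_j.
\]
Conditional on all variables of earlier steps, \(\zeta_j\) is a standard
Gaussian vector.
So \(\Gamma=[\zeta_1,\dotsc,\zeta_{m-m'}]\) is a standard Gaussian matrix.
By Lemma~\ref{lem:step},
\[
\E[\zeta_j\mid\Omega]=(1+\rho r_{jj})(\E\chi_j)\,\xi_j,
\]
and the scalar factor is at least \(\sqrt{m'}\) for \(j\leq m-m'\).
By~\eqref{eq:sum} and convexity of the norm, \(Y=\sqrt{m'\nu(\rho R')}\)
satisfies \(Y\leq\E[\norm\Gamma\mid\Omega]\).
Jensen's inequality and~\eqref{eq:gauss} now give
\[
\E\e^{\tau Y}\leq\exp\bigl(\tau(1+\sqrt2)\sqrt{\beta m'}+\tau^2/2\bigr).
\]
With \(\tau=(2-\sqrt2)\sqrt{\beta m'}\), Markov's inequality yields
\(\Pr\{Y>3\sqrt{\beta m'}\}\leq\e^{-\tau^2/2}\leq\e^{-m'/6}\).
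This proves~\eqref{eq:half}.

Now let \(q=\lceil\log_2(k/\ell)\rceil\), \(\lambda=1+9\beta q\), and
\(\rho=\lambda/(\lambda+1)\).
For \(s=1,\dotsc,q\), group the steps that reduce the order of the trailing
matrix from \(\min\{k,2^s\ell\}\) to \(2^{s-1}\ell\).
Conditional on the preceding steps, such a group factorizes a fixed contraction
times a Haar matrix.
So~\eqref{eq:half} applies to its diagonal block.
The last block satisfies \(N(\rho M)=(I-\rho M)(I+\rho M)^{-1}\preceq I\).
By Lemma~\ref{lem:block}, \(\nu(\rho R)\leq\lambda\) outside an event of
probability at most
\[
\min\Bigl\{1,\sum_{i\geq1}\e^{-i\ell/6}\Bigr\}\leq2\e^{-\ell/6}.
\]
Lemma~\ref{lem:scale} gives the upper bound.

For the converse, take \(Z=I-vv^*\) with \(v\) uniform on the unit sphere of
\(\F^k\) and independent of \(\Omega\).
Then \(w=\Omega^*v\) is uniform as well.
By symmetry, the \(j\)th fraction in Lemma~\ref{lem:lower} has mean
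\(1/(k-j+1)\).
With \(m=k-\ell\), the mean of \(\mu(R)\) over \(v\) and \(\Omega\) is thus at
least \((h_k-h_\ell)/(2\pi)\).
Some fixed \(v\) gives at least this mean.
\end{proof}

\begin{remark}
For real data and \(\ell=\lceil k/2\rceil\), we get \(\norm{T^{-1}}\leq10\)
with probability at least \(1-2\e^{-k/12}\).
Any fixed ratio \(\ell/k\) gives a constant bound.
With a method of cubic cost, the polar step takes about \((\ell/k)^3\) of the
work of a full polar decomposition.
The remaining work consists of unpivoted QR factorizations and matrix products.
\end{remark}

\section{Conclusion}
The order of the columns decides whether the worst-case condition number of the
QR-based kernel grows like \(k\), \(\sqrt k\), or \(\log k\).
A random shuffle attains the last rate, which no ordering rule can improve, and
it does so in finite precision under Assumption~\ref{assump:qr}.
Since it adds no arithmetic to the factorization, it is the choice that our
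worst-case analysis supports.
We have not studied its effect on typical inputs experimentally.
Our proof of the constant in Theorem~\ref{thm:best} is an existence argument,
and we do not know a deterministic rule that reaches \(O(\log k)\) at the cost
of ordinary pivoting.

\appendix
\section*{Appendix}

\section{An example for Businger--Golub pivoting}
\label{sec:example}

We prescribe \((I+R)^{-1}\) and recover \(R\) from it.
Let
\[
d_j=\frac12\sqrt{\frac{k+1-j}{k}},\qquad\alpha=\frac{2}{9\sqrt k}.
\]
Let \(G\) be upper triangular, with diagonal entries \(1/(1+d_j)\) and all
entries above the diagonal equal to \(\alpha\).
Put \(R=G^{-1}-I\).
Since \((1-d_j)/(1+d_j)\geq1/3>\alpha\),
\[
N(R)=\alpha\ones\ones^*+\diag\Bigl(\frac{1-d_j}{1+d_j}-\alpha\Bigr)
\succeq\alpha\ones\ones^*.
\]
By~\eqref{eq:N}, \(R\) is a contraction with
\(\nu(R)\geq\alpha k=2\sqrt k/9\).

Back substitution gives \(r_{jj}=d_j>0\) and
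\[
r_{ij}=-\alpha(1+d_i)(1+d_j)\prod_{i<l<j}\bigl(1-\alpha(1+d_l)\bigr)
\qquad(i<j).
\]
Hence \(\abs{r_{ij}}<9\alpha/4=1/(2\sqrt k)\) for \(i<j\), and
\[
\sum_{l=i}^j\abs{r_{lj}}^2<\frac{j-i}{4k}+d_j^2=d_i^2\qquad(i<j).
\]
On the input \(Z=R\), the leading column of every trailing matrix is therefore
the unique longest one.
Businger--Golub pivoting makes no interchange and returns \(R\) itself, which
proves the lower bound in Theorem~\ref{thm:pivot}.

\section{Proof of Theorem~\ref{thm:best}}
\label{sec:proof}

We need the following result of Marcus, Spielman, and Srivastava.

\begin{lemma}[{\cite[Corollary~1.5]{MSS2015}}]
\label{lem:MSS}
Let \(u_1,\dotsc,u_m\in\C^d\) satisfy \(\sum_iu_iu_i^*=I\) and
\(\norm{u_i}^2\leq\delta\).
For each positive integer \(q\), there is a partition \(S_1,\dotsc,S_q\) of the
indices such that
\(\norm{\sum_{i\in S_l}u_iu_i^*}\leq(q^{-1/2}+\delta^{1/2})^2\) for all \(l\).
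\end{lemma}

The conclusion also holds when \(\sum_iu_iu_i^*\preceq I\), since one can add
short vectors to reach equality and discard them afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:best}]
The lower bounds follow from Lemma~\ref{lem:lower} with \(v=\ones/\sqrt k\) and
\(m=k\).
In this example \(\norm T\geq1+r_{11}=1+\sqrt{1-1/k}\), while \(\norm T\leq2\)
always.
So the statement on \(\kappa_2(T)\) follows once we have the upper bound for
\(\mu\).

Fix \(0<\epsilon<1/2\) and an integer \(p\geq1\).
Call a column of a trailing matrix \emph{long} if its norm is at least
\(1-\epsilon\), and let \(m_j\) count the long columns of \(Z_j\).

\emph{Long columns.}
As long as \(m_j\geq1\), choose the pivot uniformly among the long columns.
Trailing column norms never increase, so \(m_j\) decreases strictly.
For \(s=1,\dotsc,p\), let \(\mathcal I_s\) be the set of steps with
\[
(k+1)^{(s-1)/p}\leq m_j<(k+1)^{s/p}.
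\]
Each \(\mathcal I_s\) is an interval, and whether it contains \(j\) is known
before step \(j\).
Moreover,
\[
\sum_{j\in\mathcal I_s}\frac1{m_j}\leq1+\frac{\ln(k+1)}{p}.
\]
Let \(R_s\) be the diagonal block on \(\mathcal I_s\); empty blocks are
omitted.

Let \(1-\epsilon\leq\rho\leq1\).
A long pivot has \(\rho r_{jj}\geq1-2\epsilon\).
Lemma~\ref{lem:step} therefore gives
\[
\norm{\xi_j}^2\leq2\epsilon,\qquad
\E_{j-1}\xi_j\xi_j^*\preceq\frac{D_jD_j^*}{4(1-\epsilon)^2m_j}
\preceq\frac{I}{4(1-\epsilon)^2m_j}.
\]
Put
\[
a=\frac{1+p^{-1}\ln(k+1)}{4(1-\epsilon)^2},\qquad
\lambda=(1+\sqrt\epsilon)a+2\sqrt\epsilon\,\ln(4pk).
\]
Apply Lemma~\ref{lem:chernoff} with \(b=2\epsilon\) and \(\tau=\sqrt\epsilon\),
taking \(x_j=\xi_j\) for \(j\in\mathcal I_s\) and \(x_j=0\) otherwise.
Since \(\e^\tau-1\leq\tau(1+\tau)\), we obtain from~\eqref{eq:sum} that
\[
\Pr\{\nu(\rho R_s)>\lambda\}\leq\frac1{4p}.
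\]
For \(k\) large in terms of \(\epsilon\) and \(p\), we may use this both with
\(\rho=1\) and with \(\rho=\lambda/(\lambda+1)\).
With probability at least \(1/2\), none of these \(2p\) events occurs.
Fix such a sequence of pivots.
Then \(\nu(R_s)\leq\lambda\) for all \(s\), and \(\mu(R_s)\leq\lambda\) by
Lemma~\ref{lem:scale}.
By Lemma~\ref{lem:block}, the leading block \(R'\) formed by all long pivots
satisfies
\[
\mu(R')\leq\theta_p\lambda,\qquad\nu(R')\leq p\lambda.
\]

\emph{Remaining columns.}
The trailing matrix is now a contraction whose columns have norm below
\(1-\epsilon\).
By Lemma~\ref{lem:MSS} with \(q=\lceil4/\epsilon^2\rceil\), its columns split
into \(q\) submatrices of norm at most \(1-\epsilon/2\).
List these submatrices one after another and finish the factorization.
Each corresponding diagonal block is part of a unitary matrix times one of the
submatrices.
It thus has norm at most \(1-\epsilon/2\), so its values of \(\mu\) and \(\nu\)
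are at most \(4/\epsilon\).
By Lemma~\ref{lem:block}, the whole trailing block \(R''\) satisfies
\[
\max\{\mu(R''),\nu(R'')\}\leq c,\qquad c=4q/\epsilon,
\]
and \(c\) is independent of \(k\).

\emph{The full matrix.}
Lemma~\ref{lem:block}, applied to the two blocks \(R'\) and \(R''\), gives
\[
\mu(R)\leq\max\{\theta_p\lambda,c\}+\sqrt{p\lambda c},\qquad
\nu(R)\leq p\lambda+c.
\]
These bounds do not depend on \(Z\), and they also hold if one block is empty.
As \(k\to\infty\),
\[
\frac{\lambda}{\ln k}\to
\Lambda=\frac{1+\sqrt\epsilon}{4p(1-\epsilon)^2}+2\sqrt\epsilon.
\]
After division by \(\ln k\), the two suprema in the theorem therefore have
upper limits at most \(\theta_p\Lambda\) and \(p\Lambda\).
Letting \(\epsilon\to0\) gives \(\theta_p/(4p)\) and \(1/4\).
Finally, \(\theta_p/(4p)\to1/(2\pi)\) as \(p\to\infty\).
\end{proof}

\end{document}
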